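# Deficit Round-Robin without Strict Service: A Logarithmic Latency Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network calculus analyses of Deficit Round-Robin (DRR) assume that the aggregate of all queues receives a strict service curve. We ask what DRR guarantees when this curve is an ordinary (min-plus) one. Priority scheduling can then starve a packet. We show that DRR cannot, whatever the interfering traffic, provided that the lead of the server over its curve is bounded. The lead is zero for a pure delay, and for a rate-latency curve whose rate is the line rate.

We derive a delay bound from a fixed-point equation. Suppose that the lead is zero, that the server may select packets at the last moment, and that no minimum packet length is imposed. For unbounded sub-additive arrival curves, our bound is then the exact worst case under a pure delay. Under a rate-latency curve, it is within the transmission time of one packet per interfering flow.

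For rate $R$ and latency $T$, a flow with quantum $Q$ and share $\phi$ keeps its rate $\phi R$, but the latency is multiplied by $\ln(RT/Q)/\ln\frac1{1-\phi}+O(1)$ as $RT$ grows, with quanta, packet lengths and lead fixed. No scheduler with bounded unfairness has a smaller leading term.

## 1 Introduction

Deficit Round-Robin (DRR) [2] shares a server among queues of variable-length packets, in proportion to their quanta. Time-sensitive networks use it to protect each flow from the others, and network calculus [3], [4] turns this protection into delay bounds.

Boyer et al. [5] found a rate-latency strict service curve for every DRR flow. Tabatabaee and Le Boudec [1] found the largest strict service curve under unconstrained interfering traffic, and an iterative refinement for constrained traffic. Bouillard [6] also treats constrained traffic, and [7] treats networks. All of these works assume that the aggregate receives a *strict* service curve: a guaranteed output in every backlogged interval, however small the backlog. The concluding remarks of [1] rely on this assumption to place DRR inside a larger scheduler.

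Some servers promise less. Consider an idealized request-grant uplink, where the backlog reported at time $t$ is granted by time $t+T$ and the local scheduler fills the grant with whatever it then holds. This server offers an ordinary service curve. A packet that arrives after a report can use the grant earned by an older packet, which must wait for another grant. Under priority scheduling, Kramer et al. [8] observed this effect in optical access networks and called it the light-load penalty.

Little is known about individual flows under ordinary service curves when multiplexing is not FIFO. Under arbitrary multiplexing, a packet can wait forever. Hamscher et al. [9] recover finite bounds by requiring a *minimum* arrival curve from the flow of interest. Bouillard [10] obtains per-flow curves when the service curve is sub-additive, which excludes rate-latency curves with positive latency. Neither approach uses the fairness of the scheduler. To our knowledge, the following question has not been asked: *does DRR need strictness, and what does its absence cost?*

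Our first contribution is a delay bound for DRR under an ordinary service curve with bounded lead (Theorem 1). It needs no minimum arrival curve and no constraint on interfering flows. As in [1], we count the interference allowed by the round structure, and we iterate a mapping that contains a deconvolution. However, we count backwards from the departure of a packet, and we count only the data that has yet to arrive.

Our second contribution is a matching family of trajectories, for servers that may select packets late (Theorem 2). With zero lead, the bound is exact for a pure delay. It is also exact for a rate-latency curve when all packets have one length that divides the quanta.

Our third contribution is a closed form for token-bucket flows and rate-latency curves (Theorem 3). With $n$ equal quanta and a flow that uses its full share, the latency $T$ becomes about $nT\ln(RT/Q)$. The logarithm is unavoidable for every scheduler with bounded unfairness, however early it selects packets (Theorem 4).

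Section 2 gives the model, and Section 3 shows that the known bounds fail without strictness. Section 4 contains the general bounds, Section 5 the logarithmic law, and Section 6 numerical values. Proofs are in the Appendix.

## 2 Background

### 2.1 Network Calculus Background

Let $A(t)$ and $D(t)$ be the total data that arrived and that left strictly before time $t\in\mathbb R$. A subscript denotes one flow. The system is initially empty, packets arrive whole, and finitely many arrive before any given time. A flow has *arrival curve* $\alpha$ if $A_i(t)-A_i(s)\le\alpha(t-s)$ for all $s\le t$. Arrival curves are finite and non-decreasing. Examples are the token bucket $\gamma_{r,b}(t)=b+rt$, for $t>0$, and the stair function $b\lceil t/P\rceil$.

Throughout, $\beta:[0,\infty)\to[0,\infty]$ is non-decreasing, left-continuous and unbounded, with $\beta(0)=0$. It is a *service curve* if
$$D(t)\ge (A\otimes\beta)(t)=\inf_{u\le t}\{A(u)+\beta(t-u)\}.$$
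It is *strict* if $D(t)-D(s)\ge\beta(t-s)$ on every backlogged interval. As $A$ is a left-continuous step function, the infimum above is attained, and so is its restriction to any interval $[s,t]$. The lower pseudo-inverse of $\beta$ is $\beta^\downarrow(x)=\inf\{w:\beta(w)\ge x\}$.

The rate-latency curve is $\beta_{R,T}(t)=R[t-T]^+$. We allow $R=\infty$, with $1/R=0$. This gives the pure delay $\delta_T$, which is $0$ on $[0,T]$ and infinite afterwards.

### 2.2 Deficit Round-Robin

We use Algorithm 1 of [1], with $n\ge2$ FIFO queues examined in a fixed cyclic order. If queue $j$ is non-empty at its turn, a *visit* starts and its deficit grows by the quantum $Q_j$. The head packet is sent, and its length subtracted from the deficit, as long as it fits. If the visit ends with an empty queue, the deficit is reset to zero.

We measure data in the smallest unit seen by the scheduler. Quanta are integers, and packets of flow $j$ have lengths in $\{1,\dots,l_j^{\max}\}$, with $l_j^{\max}\le Q_j$.

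Only the `send` instruction takes time, and a packet leaves between its call and its return. This covers two implementations:

- With *early selection*, `send` returns when the last bit has left, and the next packet is chosen at once.
- With *late selection*, `send` returns when the subsystem may transmit again.

Events that occur at the same instant are ordered.

The flow of interest is $i$. We write
$$Q=Q_i,\qquad C=\sum_{j\ne i}Q_j,\qquad d=\sum_{j\neq i}(l_j^{\max}-1),\qquad \phi=\frac{Q}{Q+C},\qquad \eta=1-\phi .$$

### 2.3 Delay Bounds under Strict Service

Suppose that $\beta_{R,T}$ is strict and that flow $i$ has arrival curve $\gamma_{r,b}$ with $r\le\phi R$. The curve of Boyer et al. [5] gives the delay bound
$$T+\frac b{\phi R}+\frac{d+\big(1+(l_i^{\max}-1)/Q\big)C}{R}. \tag{1}$$
The curves of [1] improve on (1). In both cases, the latency $T$ is paid once.

### 2.4 Service Curves with Bounded Lead

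If $\beta$ is finite, an ordinary service curve alone cannot bound delay. The server may clear a huge interfering burst at once, and then rest until $\beta$ catches up. Some limit on this lead is needed.

We say that $\beta$ is offered *with lead $K\geq 0$* if, for all $s\le t$,
$$D(t)\ge\min\Big\{D(s)+\beta(t-s)-K,\ \inf_{s\le u\le t}\{A(u)+\beta(t-u)\}\Big\}. \tag{2}$$
For $K=0$, this is the adaptive guarantee of Okino [11], [3, Ch. 7], which underlies the packet scale rate guarantee of Expedited Forwarding. In common cases, (2) is not an extra assumption.

**Lemma 1 (Bounded Lead).** *Let $\beta$ be a service curve. It is offered with lead $0$ in each of the following cases:*

1. *$\beta=\delta_T$;*
2. *$\beta=\beta_{R,T}$ and the output rate never exceeds $R$;*
3. *$\beta$ is super-additive and $D=A\otimes\beta$.*

*If $\beta=\beta_{R,T}$ and the aggregate has arrival curve $\gamma_{R,K}$, then $\beta$ is offered with lead $K$.*

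The proof is in Appendix A.1.

## 3 Strictness Cannot Simply Be Dropped

### 3.1 System Parameters

There are two flows, with unit packets and unit quanta. The server offers $\delta_T$ with $T>0$, and hence also $\beta_{R,T}$ for every $R$. At each multiple of $T$, it sends as many packets as were waiting just after the previous multiple.

### 3.2 Trajectory Scenario

Flow 1 brings $b=2^k$ packets at time $0$. While flow 1 is backlogged, flow 2 brings one packet just before each of its turns.

At time $T$, the server sends $2^k$ packets, and half of them belong to flow 2. At time $2T$, it sends $2^{k-1}$ packets, and again half belong to flow 2. The backlog of flow 1 halves at each step, so its last packet leaves at time $(k+1)T$.

### 3.3 The Contradiction with the Known Bounds

Here (1) equals $T+(2b+1)/R$, which is less than $(k+1)T$ for $k\ge1$ and large $R$.

Deriving a strict curve for the aggregate does not give a useful substitute. Let a flow send one unit every $T'<T$, and let $D=A\otimes\beta_{R,T}$. The server is then backlogged forever, with an output rate of at most $1/T'$. So no strict curve implied by $\beta_{R,T}$ has a long-term rate above one unit per $T$.

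## 4 New DRR Delay Bounds for Non-Strict Service Curves

Fix a packet of flow $i$, of length $p$, and call it the *tagged* packet. Let flow $i$ have arrival curve $\alpha$. Define $\bar\alpha(v)=\lfloor\alpha(v+)\rfloor$ for $v\ge0$ and $\bar\alpha(v)=0$ for $v<0$. Note that $\bar\alpha(0)\ge p$.

Let $x_1=p$ and $x_k=(k-1)Q+1$ for $k\ge2$. For integers $z$ and $a\ge 0$, define
$$\Phi(z)=\max_{k\ge1}\min\{kC,\,[z-x_k]^+\},\qquad \Psi(a)=a+C\lceil a/Q\rceil, \tag{3}$$
with $\Phi(\infty)=\infty$. We will see that when $z$ units remain to be sent, up to the end of the tagged packet, at most $\Phi(z)$ of them are interfering data that has yet to arrive.

For non-decreasing $\sigma:\mathbb R\to\mathbb N\cup\{\infty\}$, define
$$(\mathcal M\sigma)(v)=\max\Big\{\Psi(\bar\alpha(v)),\ \ \bar\alpha(v)+\sup_{w\ge0,\ \beta(w)<\infty}\Phi\big(\sigma(v+w)-\lceil\beta(w)\rceil\big)\Big\}, \tag{4}$$
$$h(\sigma)=\sup\{\beta^\downarrow(x)-v:\ v\in\mathbb R,\ x\in\mathbb N,\ 1\le x\le\sigma(v)\}. \tag{5}$$

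The supremum in (4) is $\Phi$ applied to a min-plus deconvolution, and (5) is a horizontal deviation. The function $\sigma$ plays the role of an arrival curve for everything that is sent no later than the tagged packet. Unlike an arrival curve, it can be positive at negative $v$, because data that arrives after the tagged packet can overtake it.

Let $\sigma^0=0$, $\sigma^{\ell+1}=\mathcal M\sigma^\ell$ and $\sigma^*=\sup_\ell\sigma^\ell$. The mapping $\mathcal M$ is monotone. Since all values are integers, it commutes with increasing limits. Hence $\sigma^*$ is a fixed point, and it lies below every $\sigma$ with $\mathcal M\sigma\le\sigma$. We set
$$\Delta=h(\sigma^*).$$

**Theorem 1 (Delay Bound).** *Let a DRR subsystem be offered $\beta$ with lead $K$, and let the interfering traffic be arbitrary. Let $\kappa\ge0$ satisfy*
$$\beta(w+\kappa)\ge\beta(w)+d+K\quad\text{whenever }\beta(w)>0. \tag{6}$$
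*If $\mathcal M\sigma\le\sigma$, then every packet of flow $i$ of length $p$ has a delay of at most $h(\sigma)+\kappa$. In particular, $\Delta+\kappa$ is a delay bound.*

The proof is in Appendix A.3, and covers both early and late selection. For $\beta_{R,T}$, we can take $\kappa=(d+K)/R$. We next show that $\kappa$ is the only slack.

**Theorem 2 (Tightness of the Delay Bound).** *Assume that $\beta$ is super-additive. Assume that $\alpha$ is integer-valued, sub-additive, left-continuous and unbounded, with $\alpha(0)=0$ and $\alpha(0+)\ge p$. For every $\theta<\Delta$, there is a trajectory with late selection in which $D=A\otimes\beta$, flow $i$ has arrival curve $\alpha$, and a packet of flow $i$ of length $p$ has a delay larger than $\theta$. All other packets have unit length.*

The proof is in Appendix A.4. The conditions on $\alpha$ hold for stair functions with integer steps. They also cover $\gamma_{r,b}$ with $r>0$ and integer $b$: the curve $b-1+\lceil rt\rceil$, for $t>0$, satisfies them, lies below $\gamma_{r,b}$, and has the same $\bar\alpha$.

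By Lemma 1, these trajectories have lead $0$. For $\beta_{R,T}$, their output rate never exceeds $R$. So, under the assumptions of Theorem 2, the worst-case delay lies in $[\Delta,\Delta+\kappa]$. With zero lead, this gives three cases:

- For a pure delay, the worst-case delay is exactly $\Delta$.
- If all packets have one length that divides all quanta, we take that length as the unit. Then $d=0$, and the worst-case delay is exactly $\Delta$.
- For $\beta_{R,T}$ with variable lengths, it lies in $[\Delta,\Delta+d/R]$.

## 5 The Logarithmic Law

### 5.1 Closed-Form Bounds

Write $\ln^+x=\max\{\ln x,0\}$.

**Theorem 3 (Closed Form).** *Let $\beta=\beta_{R,T}$, with $0<R\le\infty$ and $T>0$. Let $\alpha=\gamma_{r,b}$, with $b\ge p$ and $0<r\le\phi R$. Define*
$$B=\min\{b+rT/\phi,\ RT\},\qquad L=\frac{\ln^+(B/Q)}{\ln(1/\eta)},\qquad \mu=1+\frac Cp .$$
*Then*
$$\Delta\le\frac b{\phi R}+\frac CR+(L+3\mu)T. \tag{7}$$
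*If $b$ is an integer, then also*
$$\Delta\ge\max\Big\{\frac b{\phi R}+(L-2\mu)T,\ \ \mu T\Big\}. \tag{8}$$

The proof is in Appendix A.5. The three main terms have simple meanings:

- The term $b/(\phi R)$ is the time to serve the burst at the fair rate, as in (1).
- The term $LT$ is the time to drain the end of the backlog. Once the backlog is below $RT$, the server owes only one backlog per latency, and flow $i$ receives a fraction $\phi$ of it.
- The term $\mu T$ is the cost of the last round, which must be pushed out by the tagged packet alone.

The flow nevertheless keeps its full rate. We state this in the guaranteed-rate form of [12].

**Corollary 1 (Guaranteed Rate).** *Let $\beta_{R,T}$, with $R<\infty$ and $T>0$, be offered with lead $K$. Let $L_0=\ln^+(RT/Q)/\ln(1/\eta)$. For any input, a packet of flow $i$ of length $p$ leaves at most*
$$E=(L_0+3\mu)T+\frac{C+d+K}R$$
*later than it would leave a dedicated FIFO link of rate $\phi R$. If late selection is allowed, no value below $(L_0-2\mu)T$ has this property.*

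Under strict service, shrinking packets and quanta reduces the bound (1). Here it increases $L_0$ without limit, so no finite latency survives in the fluid limit.

In one case the fixed point can be solved completely.

**Corollary 2 (Round-Robin behind a Pure Delay).** *Let $\beta=\delta_T$ with $T>0$, allow late selection, and let all quanta and packet lengths equal $1$. Define $g_0=1$ and $g_{k+1}=\lceil ng_k/(n-1)\rceil$. For an integer $b\ge1$, let $J$ be the number of indices $k\ge0$ with $g_k\le nb$. If $\alpha(t)=b\lceil t/P\rceil$ and $P\ge JT$, then the worst-case delay is exactly $JT$.*

Both corollaries are proven in Appendix A.6. The sequence $g_k$ is the one that solves the Josephus problem [13, Sec. 3.3].

### 5.2 Every Fair Scheduler Pays the Logarithm

Consider any scheduler that is FIFO within each flow and that selects the next packet, early or late, among those present. For $\phi\in(0,1)$, call it *$H$-fair* if
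$$D_i(t)-D_i(s)\le\phi\,(D(t)-D(s))+H$$
whenever no queue is empty during $(s,t)$. A bound on Golestani's relative fairness [14] implies this for some $H$. DRR with unit packets is $H$-fair with $H=\phi C$, because $k$ visits to flow $i$ enclose $(k-1)C$ units of other flows.

**Theorem 4 (Lower Bound for Fair Schedulers).** *Let all packets have unit length, let the scheduler be $H$-fair, and let $R<\infty$ and $T>0$. For every integer $b\ge1$, there is a trajectory with $D=A\otimes\beta_{R,T}$ in which flow $i$ sends a single burst of $b$ packets, and the last of them has a delay of at least*
$$T\,\frac{\ln(1+b/c)}{\ln(1/\eta)},\qquad\text{where } c=2(n-1)+H/\phi .$$

The proof is in Appendix A.7. With $b=\lfloor RT\rfloor$, a dedicated link of rate $\phi R$ would need at most $T/\phi$. So, as $RT\to\infty$ with $n$, $\phi$ and $H$ fixed, the leading term of Corollary 1 cannot be improved by any $H$-fair scheduler. This includes DRR with early selection.

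Under DRR, flow $j$ sends at most $2+Q_j\lceil b/Q\rceil$ units in this trajectory. Token-bucket constraints on the interfering flows therefore do not remove the logarithm if their bursts are at least this large, however small their rates.

## 6 Numerical Evaluation

Table 1 lists exact worst-case delays from Corollary 2. If the aggregate were served FIFO, every entry would be $1$. If flow $i$ had the lowest priority, every entry would be infinite.

*Table 1. Worst-case delay, in multiples of $T$, for bursts of $b$ packets.*

| Flows | $b=1$ | $b=10$ | $b=100$ | $b=1000$ |
|---|---|---|---|---|
| $n=2$ | 2 | 5 | 8 | 11 |
| $n=4$ | 4 | 11 | 19 | 27 |
| $n=8$ | 8 | 23 | 39 | 57 |

Next, consider eight flows on a 1 Gb/s link with $T=1$ ms. All packets and quanta are 1500 bytes. Flow $i$ has rate $R/8$ and a burst of one packet. If $\beta_{R,T}$ is strict, (1) gives 1.18 ms. If it is an ordinary service curve and late selection is allowed, then $L\approx33.1$ and $\mu=8$. Theorems 1–3 place the true worst-case delay between 17 ms and 58 ms.

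## 7 Conclusion

DRR does not need a strict service curve in order to isolate flows. An ordinary curve with bounded lead preserves the rate of every flow. For a rate-latency curve, the price is a latency multiplied by a logarithm of the bandwidth-delay product, and every scheduler with bounded unfairness pays it.

Our bounds leave a gap of $(d+K)/R$ under late selection. Under early selection, we have matched only the leading term. We have also not used arrival curves of interfering flows, except to bound the lead, and small interfering bursts may permit better bounds.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

If $\beta(t-s)=0$, then (2) follows from $D(t)\ge D(s)$. Otherwise, it suffices to show that for every $u<s$,
$$A(u)+\beta(t-u)\ge D(s)+\beta(t-s)-K.$$

For $\delta_T$, the left side is infinite.

For $\beta_{R,T}$, we have $\beta(t-u)=\beta(t-s)+R(s-u)$, so we need $D(s)\le A(u)+R(s-u)+K$. If the output rate is at most $R$, this follows from $D(u)\le A(u)$. If the aggregate has arrival curve $\gamma_{R,K}$, it follows from $D(s)\le A(s)$.

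In case 3, $A(u)+\beta(t-u)\ge A(u)+\beta(s-u)+\beta(t-s)\ge D(s)+\beta(t-s)$. ∎

### A.2 Properties of $\Phi$

**Lemma 2.** *The function $\Phi$ is non-decreasing, and it has the following properties for integers $z$ and $a\ge0$.*

1. *For $z\geq 0$, $\Phi(z)$ is the number of letters $\mathsf F$ among the first $z$ letters of*
$$\omega=\mathsf I^{p}\,\mathsf F^{C}\,\mathsf I^{Q+1-p}\,\mathsf F^{C}\,\mathsf I^{Q}\,\mathsf F^{C}\,\mathsf I^{Q}\cdots$$
2. *$\Phi(z)\le[z-p]^+$. If $a\ge p$, then $\Phi(\Psi(a))\ge C\lceil a/Q\rceil$.*
3. *If $z\le a+\Phi(z)$, then $z\le\Psi(a)$.*
4. *For $z\ge0$, $|\Phi(z)-\eta z|\le\phi C$. Equivalently, $\Phi(z)-C\le\eta(z-C)$ and $\Phi(z)+C\ge\eta(z+C)$.*

*Proof.* Observe that $x_k\le a$ implies $k\le\lceil a/Q\rceil$. Also, $x_{\lceil a/Q\rceil}\le a$ if $a\ge p$.

1) The $k$-th block of $\mathsf F$ is preceded by $x_k$ letters $\mathsf I$. Within this block, both quantities equal $z-x_k$. Within the following block of $\mathsf I$, both equal $kC$. Both vanish for $z\le p$.

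2) The first claim follows from $x_k\ge p$. For the second, take $k=\lceil a/Q\rceil$ in (3).

3) This is clear if $\Phi(z)=0$. Otherwise, $\Phi(z)=\min\{kC,z-x_k\}$ for some $k$. Then $z\le a+z-x_k$ gives $k\le\lceil a/Q\rceil$, and so $z\le a+kC\le\Psi(a)$.

4) We have $\phi C=\eta Q$, so
$$\min\{kC,z-x_k\}\le\phi kC+\eta(z-(k-1)Q)=\eta z+\phi C.$$
For the lower bound, write $z=k(Q+C)+e$ with $0\le e<Q+C$. As $x_j\le jQ$ for all $j$, we get $\Phi(z)\ge kC+[e-Q]^+\ge\eta(z-Q)$. ∎

### A.3 Proof of Theorem 1

We first bound the data that can still overtake the tagged packet by a function of the remaining output. We then combine this bound with (2), and take a largest counterexample to the claim that $\sigma$ bounds the data yet to arrive.

Let the tagged packet arrive at time $0$. It is eventually sent. Otherwise, the algorithm would stay in one `send` forever, $D$ would have a finite limit $D_\infty$, and $A(u)\ge D_\infty+p$ for all large $u$. This contradicts (2) for large $s$ and $t\to\infty$.

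Consider the earliest packet of flow $i$ such that queue $i$ is never found empty between its arrival and the sending of the tagged packet. Let $s\le0$ be its arrival time. All previous packets of flow $i$ have left by then. Let $y$ be the data of flow $i$ from this packet to the tagged one, both included. Then $p\le y\le\bar\alpha(-s)$.

Let $Y$ be the total data sent up to and including the tagged packet, and define
$$Z(u)=Y-D(u),\qquad V(u)=Y-A(u).$$
Let $F(u)$ be the interfering data that arrives at or after $u$ and is sent before the tagged packet. Among the first $Y$ units sent, those that arrive at or after $u$ number at least $V(u)$. At most $\bar\alpha(-u)$ of them belong to flow $i$. Hence
$$V(u)\le\bar\alpha(-u)+F(u). \tag{9}$$

**Lemma 3.** *For every $u>s$,*
$$F(u)\le\Phi(\lfloor Z(u)\rfloor),\qquad F(u)\le C\lceil y/Q\rceil,\qquad Z(u)\le\Psi(y)+d .$$

*Proof.* If the visit that sends the tagged packet starts before $u$, then $F(u)=0$ and $Z(u)\le y$.

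Otherwise, let $k\ge1$ be the number of visits to flow $i$ that start at or after $u$, up to and including that visit. Let $X$ be the data they send, up to and including the tagged packet. Then $p\le X\le y$. Suppose $k\ge2$. The first $k-1$ of these visits add $(k-1)Q$ to a deficit that is not reset, and they end with a deficit smaller than the head packet. So $X>(k-1)Q$. In all cases $X\ge x_k$, and hence $k\le\lceil y/Q\rceil$.

Fix $j\ne i$, and consider the visits to $j$ that end at or after $u$ and precede the sending of the tagged packet. Queue $i$ is not found empty, so each of them is followed by a visit to $i$ before $j$ is examined again. There are therefore at most $k$ of them. They send at most $kQ_j+\hat d_j$, where $\hat d_j\le l_j^{\max}-1$ is the deficit carried into the first one. Summing over $j$ gives $Z(u)\le y+kC+d\le\Psi(y)+d$.

If $\hat d_j>0$, this deficit was left before $u$, in front of a head packet longer than $\hat d_j$. That packet arrived before $u$, and it is the first one sent in these visits. So flow $j$ contributes at most $kQ_j$ to $F(u)$, and $F(u)\le kC$.

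Finally, none of the data counted in $X$ or in $F(u)$ has left before $u$, so $Z(u)\ge X+F(u)$. Thus $F(u)\le\min\{kC,\lfloor Z(u)\rfloor-x_k\}\le\Phi(\lfloor Z(u)\rfloor)$. ∎

Fix $\varepsilon>0$, and let $s'=s+\varepsilon$ and $\kappa'=\kappa+\varepsilon$. By (2) and Lemma 3, every $t\ge s'$ satisfies one of the following:

- **(I)** $Z(t)\le\Psi(y)+d+K-\beta(t-s')$;
- **(II)** $Z(t)\le V(u)-\beta(t-u)$ for some $u\in[s',t]$.

Let $w_t=[t-s-\kappa']^+$. In case (I), if $\beta(w_t)>0$, then $t-s'=w_t+\kappa$, and (6) gives
$$Z(t)\le\Psi(y)-\beta(w_t). \tag{10}$$
Note also that $\Psi(y)\le\Psi(\bar\alpha(-s))\le\sigma(-s)$.

**Step 1: $V(t)\le\sigma(\kappa'-t)$ for all $t\ge s'$.**

Suppose not. The function $V$ is integer-valued and bounded above, so we can choose a violating $t$ with the largest $V(t)$. Let $v=\kappa'-t$. By (9), $V(t)\le\bar\alpha(v)+F(t)$.

In case (I), we have $v+w_t\ge-s$, so $\sigma(v+w_t)\ge\Psi(y)$. We claim that
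$$F(t)\le\Phi\big(\sigma(v+w_t)-\lceil\beta(w_t)\rceil\big).$$
If $\beta(w_t)>0$, this follows from (10) and Lemma 3. If $\beta(w_t)=0$, it follows from $F(t)\le C\lceil y/Q\rceil\le\Phi(\Psi(y))$. Hence $V(t)\le(\mathcal M\sigma)(v)\le\sigma(v)$, a contradiction.

In case (II), Lemma 3 gives $F(t)\le\Phi(V(u)-\lceil\beta(t-u)\rceil)$. If $u$ is not violating, then $V(u)\le\sigma(v+t-u)$, and again $V(t)\le(\mathcal M\sigma)(v)\le\sigma(v)$. If $u$ is violating, then $V(u)\le V(t)$, so $V(t)\le\bar\alpha(v)+\Phi(V(t))$. Lemma 2(3) then gives $V(t)\le\Psi(\bar\alpha(v))\le\sigma(v)$. Both are contradictions.

**Step 2: $Z(t)\le0$ for all $t>h(\sigma)+\kappa'$.**

Since $\sigma(0)\ge1$, we have $h(\sigma)\ge0$, so $t\ge s'$.

In case (I), definition (5) with $v=-s$ gives $w_t>\beta^\downarrow(\Psi(y))$. So $\beta(w_t)\ge\Psi(y)$, and (10) gives $Z(t)\le0$.

In case (II), we may assume $V(u)\ge1$. Step 1 and (5) with $v=\kappa'-u$ give $t-u>\beta^\downarrow(V(u))$. So $Z(t)\le0$.

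The delay is thus at most $h(\sigma)+\kappa+\varepsilon$, for every $\varepsilon>0$. ∎

### A.4 Proof of Theorem 2

**Step 1: Constructing the Trajectory**

Fix $N\ge2$, and let $M=x_N+(N-1)C$. The output will consist of $M$ units, in the order given by reversing the first $M$ letters of $\omega$:
$$(\mathsf I^Q\,\mathsf F^C)^{N-2}\ \mathsf I^{Q+1-p}\,\mathsf F^C\,\mathsf I^p .$$
The letters $\mathsf I$ are units of flow $i$. The last $p$ of them form the tagged packet, and the others are unit packets. Each block $\mathsf F^C$ holds $Q_j$ unit packets of every flow $j\ne i$, in the cyclic order that starts after $i$.

Flow $i$ is greedy in reversed time. Its $x$-th unit from the end arrives at time $-\tau(x)$, where $\tau(x)=\min\{v\ge0:\bar\alpha(v)\ge x\}$. The tagged packet thus arrives at time $0$.

Each interfering unit arrives at the instant when it starts to leave. To define these instants, let $\beta^\uparrow(x)=\sup\{w:\beta(w)\le x\}$. For $m=1,\dots,M$, proceed as follows.

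- List the arrival times of all units $\mathsf I$, and of the units $\mathsf F$ in positions before $m$. This list has at least $m$ entries, because the word ends with $\mathsf I$. Let $a_m$ be its $m$-th smallest entry.
- Set $e_m=\max_{k\le m}\{a_k+\beta^\uparrow(m-k)\}$.
- If position $m$ holds $\mathsf F$, let that unit arrive at time $e_m$.

Since $e_m\ge a_m$, a new entry never changes the $m$ smallest ones. So $a_1\le\dots\le a_M$ are the sorted arrival times of all units, and $e_m$ is non-decreasing.

Let $D=A\otimes\beta$. We have $A(u)\le k-1$ if and only if $u\le a_k$. By left-continuity, $\beta(w)\le x$ if and only if $w\le\beta^\uparrow(x)$. Therefore
$$D(t)\le m-1\iff t\le e_m . \tag{11}$$
So the unit in position $m$ starts to leave at $e_m$.

**Step 2: Verifying the Trajectory**

We first check the arrival curve. Suppose that a half-open interval of length $w$ contains the units of flow $i$ numbered $x$ to $x'$ from the end. Then $w>\tau(x')-\tau(x)$. Left-continuity gives $\alpha(\tau(x))\le x-1$, so
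$$x'\le\alpha(\tau(x)+w)\le x-1+\alpha(w).$$
Hence flow $i$ has arrival curve $\alpha$.

Next, we prove the following property.

> **(P)** For every $m$, the first unit $\mathsf I$ in a position at or after $m$ arrives no later than $e_m$.

Let this unit be the $k$-th unit $\mathsf I$ from the start. The list that defines $a_m$ contains $m-k$ units $\mathsf F$. So at least $k$ of its $m$ smallest entries belong to flow $i$. The $k$-th unit therefore arrives by $a_m\le e_m$, which proves (P).

We now run DRR. The first `send` is called when the first packet arrives. Every `send` but the last returns at the time $e_m$ at which the next packet starts to leave. At a common instant, arrivals of flow $i$ come first, and an interfering unit arrives just before the return that precedes its own transmission.

By (P), queue $i$ is non-empty at every such return. Flow $i$ therefore sends $Q$ units in each of its first $N-2$ visits. In visit $N-1$, it sends $Q+1-p$ units and keeps a deficit of $p-1$, which is too small for the tagged packet. Between two visits to $i$, every other flow $j$ is supplied one unit at a time, sends $Q_j$ units, and is then found empty. The tagged packet is sent in visit $N$. So DRR produces the prescribed word.

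**Step 3: Analyzing the Trajectory**

Let $V_N(t)=M-A(t)$, and let $F_N(t)$ be the number of units $\mathsf F$ that arrive at or after $t$. By construction,
$$V_N(-v)=\min\{x_N,\bar\alpha(v)\}+F_N(-v). \tag{12}$$

By (11) and Lemma 2(1), $F_N(t)=\Phi(\lfloor M-D(t)\rfloor)$. As $D(t)\le A(t-w)+\beta(w)$, we obtain
$$F_N(-v)\ge\Phi\big(V_N(-v-w)-\lceil\beta(w)\rceil\big) \tag{13}$$
for all $w\ge0$ with $\beta(w)<\infty$.

Now let $v\ge0$, $k=\lceil\bar\alpha(v)/Q\rceil$ and $N>k$. Since $x_k\le\bar\alpha(v)$, the $x_k$-th unit of flow $i$ from the end arrives at or after $-v$. This unit directly follows the $k$-th block $\mathsf F^C$ from the end. By (P), that block and all later ones arrive at or after $-v$. Thus
$$V_N(-v)\ge\Psi(\bar\alpha(v))\quad\text{for all large }N. \tag{14}$$
For $v<0$, (14) is trivial.

Compare (12)–(14) with (4). By induction on $\ell$, for every $v$ and every integer $x\le\sigma^\ell(v)$, we have $V_N(-v)\ge x$ for all large $N$.

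Given $\theta<\Delta$, choose $v$ and an integer $x$ with $1\le x\le\sigma^*(v)$ and $\beta^\downarrow(x)-v>\theta$. Choose $N$ such that $V_N(-v)\ge x$. Whenever $\beta(w)<x$, we have
$$D(w-v)\le M-x+\beta(w)<M.$$
The tagged packet is the last one, so it leaves no earlier than $\beta^\downarrow(x)-v>\theta$. ∎

### A.5 Proof of Theorem 3

Let $\rho=r/\phi\le R$ and $S=(b+\eta\rho T)/\phi+C$. We have $\rho w-\beta(w)\le\rho T$ for all $w\geq 0$, and $\beta^\downarrow(x)=T+x/R$ for $x>0$. Also, $1/\phi\le\mu$.

**Step 1: $\sigma^*(v)\le S+\rho v$ for $v\ge0$.**

We use induction on $\ell$. The first term in (4) is at most $\bar\alpha(v)/\phi+C\le S+\rho v$. By Lemma 2(4), the second term is at most
$$b+rv+\eta(S+\rho v+\rho T)+\phi C=S+\rho v .$$

**Step 2: Upper bound.**

Let $1\le x\le\sigma^\ell(v)$. At negative arguments $\bar\alpha$ vanishes, so only the supremum in (4) contributes. We unroll (4) until the argument is non-negative. This must happen, because $\sigma^0=0$.

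We obtain $J\ge0$, arguments $v_0\ge0>v_1\ge\dots\ge v_J=v$, and integers $y_0\le\sigma^*(v_0)$, $y_1,\dots,y_J=x$. If $v\ge0$, then $J=0$. For $k<J$, they satisfy
$$w_k=v_k-v_{k+1},\qquad z_k=y_k-\lceil\beta(w_k)\rceil,\qquad 1\le y_{k+1}\le\Phi(z_k).$$
Since $w_k\le T+(y_k-z_k)/R$,
$$\beta^\downarrow(x)-v\ \le\ T+\Big(\frac{y_0}R-v_0\Big)+\sum_{k<J}\Big(T-\frac{z_k-\Phi(z_k)}R\Big). \tag{15}$$

By Step 1, the first two terms total at most
$$T+\frac SR\le\frac{b}{\phi R}+\frac CR+\mu T.$$
Each term of the sum is at most $T$. It remains to show that at most $L+2\mu$ of them are positive.

By Lemma 2(4), a positive term has $\phi(z_k-C)<RT$. Moreover, $w_0>v_0$, so
$$z_k\le z_0\le S+\rho w_0-\beta(w_0)\le S+\rho T=C+(b+\rho T)/\phi .$$
Thus every positive term has $z_k-C\le B/\phi$.

By Lemma 2, we have $z_k>p$, $z_{k+1}\le z_k-p$ and $z_{k+1}-C\le\eta(z_k-C)$. Hence at most $L+1$ indices satisfy $Q/\phi\le z_k-C\le B/\phi$. After the first index with $z_k-C<Q/\phi$, all further $z_k$ lie in $(p,2C)$ and are at least $p$ apart. There are at most $2C/p$ of these. The total is at most $L+2+2C/p=L+2\mu$, which proves (7).

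**Step 3: Lower bounds.**

Taking $w=T$ in (4) gives
$$\sigma^*(v)\ge\bar\alpha(v)+\Phi(\sigma^*(v+T)). \tag{16}$$
Let $y=\sigma^*(0)$. Then $y\ge\Psi(b)\ge\max\{b/\phi,\ p+C\}$.

We have $\Phi(z)\ge\min\{C,z-p\}$. So (16) gives $\sigma^*(-kT)\ge C-(k-1)p\geq 1$ for $1\le k\le\lceil C/p\rceil$. Hence $\Delta\ge(1+\lceil C/p\rceil)T\ge\mu T$.

For the other bound, iterate (16) using Lemma 2(4) and $\bar\alpha(v)\ge(b+rv)/2$. This gives
$$y+C\ge\sum_{k\ge0}\eta^k\bar\alpha(kT)\ge\frac{b+\eta\rho T}{2\phi}\ge\frac{\eta B}{2\phi}=\frac{CB}{2Q}.$$
Let $z=\min\{y,\lfloor RT/\phi\rfloor\}$. Since $\lfloor RT/\phi\rfloor+C\ge B/\phi$, we also have $z+C\ge CB/(2Q)$. By Lemma 2(4), the $k$-fold iterate of $\Phi$ satisfies
$$\Phi^k(z)+C\ge\eta^k\,\frac{CB}{2Q}.$$
So $\Phi^k(z)\ge1$ whenever $\eta^kB>2Q$. Let $J$ be the number of $k\ge1$ with $\Phi^k(z)\ge1$. As $\ln(1/\eta)\ge\phi$, we get
$$J+1\ge L-\frac{\ln2}{\ln(1/\eta)}\ge L-\mu .$$

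Let $w=T+(y-z)/R$, so that $\beta(w)=y-z$. By (4) and (16), $\sigma^*(-w-(k-1)T)\ge\Phi^k(z)$ for all $k\geq 1$. If $J\ge1$, take $k=J$ in (5). If $J=0$, use $\Delta\ge\beta^\downarrow(y)$. In both cases,
$$\Delta\ge(J+1)T+\frac{y-z}R\ge(L-\mu)T+\frac b{\phi R}-\frac T\phi .$$
This proves (8). ∎

### A.6 Proofs of Corollaries 1 and 2

*Corollary 1.* Let the tagged packet arrive at time $0$. Let $U(v)$ be the data of flow $i$, up to and including this packet, that arrives in $[-v,0]$. Define $b=\sup_{v\ge0}\{U(v)-\phi Rv\}\ge p$. On the dedicated link, the packet leaves at time $b/(\phi R)$.

The proof of Theorem 1 uses $\alpha$ only through $U(v)\le\bar\alpha(v)$, which holds for $\alpha=\gamma_{\phi R,b}$. So Theorem 1 and (7) apply, with $B=RT$, and they give the bound $E$.

Conversely, take $\alpha=\gamma_{\phi R,p}$. The delay on the dedicated link is at most $p/(\phi R)$, and the claim follows from Theorem 2 and (8). ∎

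*Corollary 2.* Here $\kappa=0$, so the worst-case delay is $\Delta$. We have $\Psi(a)=na$, and $\Phi(z)=\lfloor(n-1)z/n\rfloor$ for $z\ge 0$. Thus $\Phi^k(nb)\ge1$ if and only if $g_k\le nb$, that is, if and only if $k<J$. By (16), $\sigma^*(-(J-1)T)\ge1$, so $\Delta\ge JT$.

For the converse, let $v^+$ be the smallest non-negative multiple of $P$ that exceeds $v$. Define
$$k(v)=\lceil(v^+-v)/T\rceil,\qquad \sigma(v)=n\bar\alpha(v)+\Phi^{k(v)}(nb).$$
This function is non-decreasing. We claim that $\sigma(v+T)=n\bar\alpha(v)+\Phi^{k(v)-1}(nb)$.

- If $k(v)\ge2$, then $\bar\alpha(v+T)=\bar\alpha(v)$ and $k(v+T)=k(v)-1$.
- If $k(v)=1$, then $\bar\alpha(v+T)=\bar\alpha(v)+b$. Also, $k(v+T)\ge J$, because $P\ge JT$.

The claim follows in both cases. Since $\Phi(z+na)=\Phi(z)+(n-1)a$, we obtain $\mathcal M\sigma=\sigma$. Finally, $\sigma(v)\ge1$ if and only if $v\ge-(J-1)T$. So $\Delta\le h(\sigma)=JT$. ∎

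### A.7 Proof of Theorem 4

At time $0$, flow $i$ brings $b$ packets and every other flow brings two. Until flow $i$ is empty, every other flow receives a new packet whenever one of its packets has left. Let $D=A\otimes\beta_{R,T}$. The output up to time $t+T$ depends only on the arrivals up to time $t$, so the trajectory is well defined. The function $D$ is continuous.

Let $X(t)=b-D_i(t)$. Then $X(T)=b$. For $t\ge T$,
$$D(t+T)-D(t)\le A(t)-D(t)\le X(t)+2(n-1).$$
Suppose that $X(t)>0$. No queue is empty from $t$ until flow $i$ finishes. Apply fairness up to that time or up to $t+T$, whichever is earlier:
$$X(t)-X(t+T)\le\phi\big(X(t)+2(n-1)\big)+H .$$
This is equivalent to $X(t+T)+c\ge\eta\,(X(t)+c)$.

By induction, $X((k+1)T)\ge\eta^k(b+c)-c>0$ for every integer $k$ with $0\le k<\ln(1+b/c)/\ln(1/\eta)$. Taking the largest such $k$ gives the claimed delay. ∎
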